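# An Index-based Deterministic Algorithm with Sharp Error Exponents for Constrained Multi-armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constrained multi-armed bandit with a known optimal value and give a deterministic index algorithm that needs neither a horizon nor a tolerance. If the optimal feasible arm is unique, the algorithm fails to output it after $T$ plays with probability at most $e^4|A|T^3\exp(-2T/(H+3d_{\min}^{-2}))$. Here $A$ is the set of arms, $H$ is the sum of the inverse squared gaps, and $d_{\min}$ is the smallest gap. No exponent of this form is better. For every tolerance at once, our failure bound is at most the fourth power of Chang's bound for the CAPT algorithm. For arbitrary bounded distributions, we then determine exponents for the output error and for the number of non-optimal plays, and prove that this pair cannot be improved. Finally, the probability of playing a non-optimal arm can be made to vanish at any prescribed subexponential rate, and we show that an exponential rate is impossible.

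## I. Introduction

A constrained multi-armed bandit (CMAB) has a finite set $A$ of at least two arms. The $n$th play of arm $a$ returns a reward and a cost, $Z_{a,n}=(X_{a,n},Y_{a,n})\in[0,1]^2$, with unknown law $\nu_a$ and means $\mu_a$ and $C_a$. All rewards and costs are independent, so each $\nu_a$ is a product measure. For a given $C\in[0,1]$, arm $a$ is *feasible* if $C_a\le C$. We assume that a feasible arm exists, and write $\mu^*$ for the largest mean reward of such an arm. Let $A^*$ be the set of feasible arms with $\mu_a=\mu^*$, let $m=|A^*|$, and suppose that $B=A\setminus A^*$ is nonempty. As in the main theorem of Chang [1], the player knows $C$ and $\mu^*$.

An algorithm uses past observations to choose the arm $I_t$ played in round $t$ and the arm $J_T$ output after $T$ rounds. It is *asymptotically optimal*, in the sense that [1] takes from Robbins [2], if $\Pr\{I_t\in A^*\}\to1$. We write $T_a(t)$ for the number of plays of $a$ in the first $t$ rounds, $N_t=\sum_{a\in B}T_a(t)$, and $N_\infty=\lim_t N_t$.

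Theorem 3.1 of [1] concerns an index algorithm, CAPT, with a tolerance $\epsilon>0$. It states that for $T\ge2|A|$ the output set $S$ of CAPT satisfies
$$\{a:\mu_a\ge\mu^*+\epsilon,\ C_a\le C-\epsilon\}\subseteq S\subseteq\{a:\mu_a\ge\mu^*-\epsilon,\ C_a\le C+\epsilon\}\tag{1}$$
except with probability
$$2|A|T e^{-T/(16H(\epsilon))},\qquad H(\epsilon)=\sum_{a\in A}\big(\min(|\mu_a-\mu^*|,|C_a-C|)+\epsilon\big)^{-2}.\tag{2}$$

This leaves three things open.

- The left-hand set in (1) is always empty, so (1) does not promise that any arm is found.
- The exponent in (2) vanishes with $\epsilon$. It also counts an arm as hard when *either* mean is near its threshold, although one clear violation suffices to discard the arm.
- The index of CAPT lies between $\epsilon\sqrt{T_a(t)}$ and $(1+\epsilon)\sqrt{T_a(t)}$. Every arm therefore keeps a positive share of the plays, and $\Pr\{I_t\in A^*\}$ does not tend to one.

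Section III resolves all three with an algorithm that we call Constrained Minimum Evidence (CME). It outputs an exactly optimal arm with exponentially small error, and its plays settle on optimal arms at any prescribed subexponential rate.

Section IV gives distribution-dependent exponents $\Gamma$ for the output error and $\Lambda$ for the tail of $N_\infty$, followed by four converse results.

1. An algorithm that attains $\Lambda$ on every instance cannot improve on either $\Lambda$ or $\Gamma$ for any list of non-optimal laws.
2. Suppose the optimal arm is unique. An algorithm that knows the horizon and is tailored to a small family of instances gains at most a factor $3$ in the output exponent. The factor tends to $1$ as the number of hard arms grows.
3. The constants in the exponent $2/(H+3d_{\min}^{-2})$ are the best possible.
4. For an asymptotically optimal algorithm, $\Pr\{I_t\notin A^*\}$ cannot decay exponentially when the optimal rewards are nonconstant.

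## II. Related Works

The closest algorithm to ours is GCL\* of Salomon and Audibert [3], designed for unconstrained bandits with known $\mu^*$. It plays the arm whose observations are most compatible with $\mu^*$, and [3] also discusses a refinement by Kullback–Leibler (KL) divergences. Their analysis gives $O(\log T)$ suboptimal plays outside an event of polynomially small probability. CME follows the same principle, with a cost term and a bonus for arms already played.

The closest error bound is Theorem 3 of Locatelli, Gutzeit and Carpentier [4]. They run GCL\*, output the most played arm, and obtain the exponent $1/(9H)$ for rewards in $[0,1]$. We use their output rule. For a unique optimal arm, our exponent is between $4.5$ and $18$ times theirs, and it also covers the constraint. We know of no earlier sharp constant for this problem with a general number of arms, even without a constraint. Bounded expected regret with known $\mu^*$ is studied in [5], [6].

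When $\mu^*$ is unknown, Chang [7] gives a randomized asymptotically optimal strategy for CMAB, and fixed-budget identification is treated in [8]–[10]. Not knowing $\mu^*$ has a real price. Already without constraints, every algorithm loses a factor of order $\log|A|$ in the exponent on some instance [11]–[13]. Minimax exponents for that setting are studied in [14]. Anytime good arm identification [15] uses a known threshold, but its bounds rely on a margin between the good arms and the threshold. Here that margin is zero.

Several of our tools are established. The dual form of the KL distance to a mean constraint, and its use as an index, are due to Honda and Takemura [16]. The comparison of the best bet with a mixture comes from universal portfolios [17]; see [18], [19] for its statistical use. Duality between optimal bets and KL or Rényi projections is developed by Larsson, Ramdas and Ruf [20], and Forré [21] studies type-II error exponents of betting tests. We prove the special cases that we need. The idea that matching a benchmark on all instances forces the sampling proportions appears in Wang, Ariu and Proutiere [22] for two Bernoulli arms.

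## III. Constrained Minimum Evidence Algorithm

### A. Algorithm

A *bet* is a function
$$f(x,y)=\big(1+u(x-\mu^*)\big)\big(1+v(y-C)\big),\qquad u\in\mathbb R,\ v\ge0,$$
whose two factors are nonnegative on $[0,1]$. Let $\mathcal F$ be the set of bets. By independence, $E f(Z_{a,1})\le1$ for every $f\in\mathcal F$ and $a\in A^*$. If $\mu^*,C\in(0,1)$, then $|u|$, $v$ and $f$ are all at most
$$M=\frac1{C\min(\mu^*,1-\mu^*)}.$$

The evidence against arm $a$ after $n$ plays is
$$L_a(n)=\sup_{f\in\mathcal F}\sum_{i=1}^n\log f(Z_{a,i}),\qquad L_a(0)=0.$$
It is computed by two one-dimensional concave maximizations.

A *rate function* is a nondecreasing concave function $h$ on $[0,\infty)$ with $h(0)=0$, $h(n)\to\infty$ and $h(n)/n\to0$. Such a function is subadditive. Every $o(n)$ sequence is dominated by a rate function, as one sees by taking a concave majorant. The default is $h(n)=\log(n+1)$. The index of arm $a$ is
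$$K_a(t)=L_a(T_a(t))-r(T_a(t)),\qquad r(n)=2\log(n+1)+h(n).$$

**The CME algorithm** (ties are broken by a fixed order)

1. **Initialization:** Select a rate function $h$. Set $T_a(0)=0$ and $K_a(0)=0$ for all $a\in A$.
2. **Loop for $t=1,2,\dots$**
   - 2.1 Play $I_t\in\arg\min_{a\in A}K_a(t-1)$.
   - 2.2 Observe the reward and the cost, and update the count and the index of $I_t$.
3. **Output:** At any time $T$, output $J_T\in\arg\max_{a\in A}T_a(T)$.

### B. Asymptotic Optimality

Define the gap of arm $a$ by
$$d_a=\sqrt{(\mu_a-\mu^*)^2+\big((C_a-C)^+\big)^2}.$$
It vanishes exactly on $A^*$. Put
$$d_{\min}=\min_{a\in B}d_a,\qquad H=\sum_{a\in B}d_a^{-2},\qquad H_\epsilon=\sum_{a\in A}\max(d_a,\epsilon)^{-2}.$$

**Theorem 3.1.** *For every instance and every $T\ge1$, CME satisfies the following.*

*(a) Exact identification:*
$$\Pr\{J_T\notin A^*\}\le|B|\,e^{4+r(T-1)}\exp\left(-\frac{2T}{H+(2m+1)d_{\min}^{-2}}\right).$$

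*(b) For every $\epsilon>0$,*
$$\Pr\{d_{J_T}>\epsilon\}\le|B|\,e^{4+r(T-1)}e^{-T/H_\epsilon}.$$

*(c) With the finite constant $c_0=\sup_{n\ge1}\exp\big(4+h(n)+r(n-1)-n/H\big)$,*
$$\Pr\{I_t\notin A^*\text{ for some }t\ge T\}\le c_0e^{-h(T)}.$$
*In particular, CME is asymptotically optimal and $N_\infty<\infty$ almost surely.*

We first compare this with (2). If $d_{J_T}\le\epsilon$, the nonempty set $S=\{J_T\}$ satisfies (1). Since $\max(d_a,\epsilon)\ge(|\mu_a-\mu^*|+\epsilon)/2$, we have $H_\epsilon\le4H(\epsilon)$. The default $h$ gives $e^{r(T-1)}=T^3$, so the bound in (b) is at most
$$e^4|A|T^3e^{-T/(4H(\epsilon))}\le\Big(2|A|Te^{-T/(16H(\epsilon))}\Big)^4.$$
This holds for all $\epsilon$, with an algorithm that does not depend on $\epsilon$.

The proof uses two classical facts. Hoeffding's lemma [23] states that $Ee^{s(X-EX)}\le e^{s^2/8}$ for $X\in[0,1]$. Ville's inequality [24] states that a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

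The proof in [1] controls each arm separately. We instead combine all arms in one supermartingale, so that an error pays for the deviations of all arms together. This is the content of the next lemma.

**Lemma 3.2.** *Let $M_0\ge1$. For each $a\in B$, take $\theta_a\ge0$, $q_a\in\mathbb R$, a bet $f_a$ and a function $g_a$ such that*
$$0<g_a\le\min(f_a,M_0)\quad\nu_a\text{-a.s.},\qquad E_{\nu_a}g_a^{-\theta_a}\le e^{-q_a}.$$
*Suppose that $\sigma=\sum_{a\in B}\theta_a\le m$. Then, under CME, for every real $x$,*
$$\Pr\Big\{\exists t:\ I_t\in B,\ \ h(t-N_t)+\sum_{a\in B}q_aT_a(t)-\sigma r(N_t-1)\ge x\Big\}\le M_0^\sigma e^{-x}.$$

*Proof.* **Step 1: a mixture for each optimal arm.** If $0<\mu^*<1$, the reward factors of bets are $px/\mu^*+(1-p)(1-x)/(1-\mu^*)$ with $p\in[0,1]$. If $C>0$, the cost factors are $py/C+(1-p)$ with $p\in[0,1]$. In the remaining cases the factor in question equals $1$ almost surely on an optimal arm, and we omit it.

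A product of $n$ factors with a common $p$ is a nonnegative combination of the functions $p^k(1-p)^{n-k}$. Each of these satisfies
$$p^k(1-p)^{n-k}\le\binom nk^{-1}=(n+1)\int_0^1z^k(1-z)^{n-k}\,dz.$$
For $a\in A^*$, let $W_a(n)$ be the integral of $\prod_{i\le n}f(Z_{a,i})$ over the two parameters $p$, each uniform on $[0,1]$. Then $W_a$ is a nonnegative supermartingale, $W_a(0)=1$, and
$$L_a(n)\le\log W_a(n)+2\log(n+1).\tag{3}$$

**Step 2: the indices.** Let $\kappa_t=\max_{1\le s\le t}\min_aK_a(s-1)$, so that $\kappa_t\ge0$. In each round only one smallest index changes. Hence the second smallest index, counted with multiplicity, never decreases. Every arm not played in round $t$ therefore has $K_a(t)\ge\kappa_t$.

Suppose that $I_t\in B$. By (3), every $a\in A^*$ satisfies
$$\log W_a(T_a(t))\ge\kappa_t+h(T_a(t)).\tag{4}$$
For $a\in B$, put $S_a(n)=\sum_{i\le n}\log g_a(Z_{a,i})$. If $n=T_a(t)\ge1$, the index of $a$ was minimal just before its latest play. Thus $S_a(n-1)\le L_a(n-1)\le\kappa_t+r(n-1)$, and so
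$$S_a(T_a(t))\le\kappa_t+r(N_t-1)+\log M_0.\tag{5}$$
If $T_a(t)=0$, then (5) is trivial.

**Step 3: the product.** Define
$$V_t=\prod_{a\in A^*}W_a(T_a(t))\prod_{a\in B}\exp\big(q_aT_a(t)-\theta_aS_a(T_a(t))\big).$$
Round $t$ changes only the factor of $I_t$, and $I_t$ is determined by the past. So $V_t$ is a nonnegative supermartingale with $V_0=1$. When $I_t\in B$, inequalities (4) and (5) and the subadditivity of $h$ give
$$\log V_t\ge(m-\sigma)\kappa_t+h(t-N_t)+\sum_{a\in B}q_aT_a(t)-\sigma r(N_t-1)-\sigma\log M_0.$$
The first term is nonnegative, and Ville's inequality completes the proof. ∎

*Proof of Theorem 3.1.* Given $a\in B$ and $\theta_a\ge0$, put
$$\xi=\frac{4(\mu_a-\mu^*)}{1+\theta_a},\qquad\eta=\frac{4(C_a-C)^+}{1+\theta_a},\qquad g_a(x,y)=e^{\xi(x-\mu^*)-\xi^2/8}\,e^{\eta(y-C)-\eta^2/8}.$$
Each factor is at most $e^2$, so we may take $M_0=e^4$.

The first factor is convex, so it lies below its chord on $[0,1]$. The value of the chord at $\mu^*$ is at most $1$, by Hoeffding's lemma for a Bernoulli variable with mean $\mu^*$. The factor is therefore at most $1+u(x-\mu^*)$, where $u$ is the slope of the chord. The same argument applies to the second factor, whose chord has slope $v\ge0$. Hence $g_a$ is dominated by a bet. Independence and Hoeffding's lemma also give
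$$-\log E_{\nu_a}g_a^{-\theta_a}\ge\theta_a\big(\xi(\mu_a-\mu^*)+\eta(C_a-C)\big)-\frac{\theta_a(1+\theta_a)}8(\xi^2+\eta^2)=\frac{2\theta_ad_a^2}{1+\theta_a}.$$

Now take weights $c_a\ge0$, $a\in B$, not all zero, and set
$$w_a=\frac{c_a}{d_a^2},\qquad\theta_a=\frac{w_a}{\sum_iw_i},\qquad\gamma=\frac2{\sum_iw_i+\max_iw_i}.$$
Then $2\theta_ad_a^2/(1+\theta_a)=2c_a/(\sum_iw_i+w_a)\ge\gamma c_a$. So Lemma 3.2 applies with $\sigma=1$ and $q_a=\gamma c_a$.

If $\sum_{a\in B}c_aT_a(T)\ge T$, the same weighted count is reached at the last round $t\le T$ with $I_t\in B$. Taking $x=\gamma T-r(T-1)$ gives
$$\Pr\Big\{\sum_{a\in B}c_aT_a(T)\ge T\Big\}\le e^{4+r(T-1)}e^{-\gamma T}.\tag{6}$$

(a) Fix $b\in B$. Let $c_b=m+1$, and let $c_a=1$ for the other arms of $B$. If $J_T=b$, no optimal arm has been played more often than $b$, so the event in (6) occurs. Moreover $\sum_iw_i+\max_iw_i\le H+(2m+1)d_{\min}^{-2}$. Sum over $b$.

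(b) Let $A_\epsilon=\{a:d_a\le\epsilon\}$ and fix $b\notin A_\epsilon$. Let $c_b=1+|A_\epsilon|$, let $c_a=0$ on $B\cap A_\epsilon$, and let $c_a=1$ otherwise. Again $J_T=b$ implies the event in (6). Here $\sum_iw_i\le H_\epsilon$, so $\gamma\ge1/H_\epsilon$. Sum over $b$.

(c) Take all $c_a=1$, so that $\gamma\ge1/H$. For $t\ge T$ we have $h(t-N_t)\ge h(T)-h(N_t)$. A non-optimal play at such a time therefore implies the event of Lemma 3.2 with $x=h(T)+4-\log c_0$. ∎

*Remark 3.3.* If only the output matters and $\mu^*,C\in(0,1)$, running CME with $r\equiv0$ gives a smaller prefactor. Fix $\delta\in(0,1)$ and $\ell=\lceil\delta^{-1}\log(MT)\rceil$. Form a grid in which each of $u$ and $v$ is either zero or $(1-\delta)^k$ times an endpoint of its range, with $0\le k\le\ell$.

Rounding a maximizing parameter toward zero onto the grid loses at most a factor $1-\delta$, by concavity. The exception is a parameter of size below $1/T$, which contributes at most $1$ to $L_a(n)$ for $n\le T$. So the average $W_a$ over the grid satisfies
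$$\log W_a(n)\ge(1-\delta)L_a(n)-2-2\log(2\ell+3),\qquad n\le T.$$
Repeat Steps 2 and 3 with a single optimal arm, multiplying $\theta_a$ and $q_a$ by $1-\delta$, as Jensen's inequality permits. With $\delta=1/(1+\gamma T)$, the factor $e^{4+r(T-1)}$ in (6) becomes $e^7(2\ell+3)^2=O\big((1+\gamma T)^2\log^2(MT)\big)$.

## IV. Sharp Error Exponents

In this section $\mu^*,C\in(0,1)$ are fixed. Let $\mathcal G$ be the set of product laws on $[0,1]^2$ with mean reward $\mu^*$ and mean cost at most $C$. Let $\mathcal N$ be the set of product laws with mean reward below $\mu^*$ or mean cost above $C$; we call such a coordinate *violated*. An instance is a vector $\nu$ with entries in $\mathcal G$ on $A^*$ and in $\mathcal N$ on $B$.

### A. Exponents of CME

For $P\in\mathcal N$ and $\theta>0$, define
$$D(P)=\sup_{f\in\mathcal F}E_P\log f,\qquad\phi_P(\theta)=\sup_{f\in\mathcal F}\big(-\log E_Pf^{-\theta}\big),\qquad\phi_P(0)=0.$$
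Write $\phi_a=\phi_{\nu_a}$. For positive weights $c=(c_a)_{a\in B}$, let
$$R_\nu(c)=\max\Big\{\min_{a\in B}\frac{\phi_a(\theta_a)}{c_a}:\ \theta_a\ge0,\ \sum_{a\in B}\theta_a=m\Big\}.$$
With $\mathbf 1$ the all-ones vector and $\mathbf 1_b$ the indicator of $b$, the two exponents are
$$\Lambda(\nu)=R_\nu(\mathbf 1),\qquad\Gamma(\nu)=\min_{b\in B}R_\nu(\mathbf 1+m\mathbf 1_b).$$

**Theorem 4.1.** *For every instance, every rate function and all $T,n\ge1$, CME satisfies*
$$\Pr\{J_T\notin A^*\}\le|B|M^me^{mr(T-1)}e^{-\Gamma(\nu)T},\qquad\Pr\{N_\infty\ge n\}\le M^me^{mr(n-1)}e^{-\Lambda(\nu)n}.$$

Since $r(n)=o(n)$, the rate chosen in Theorem 3.1(c) costs nothing in either exponent.

The proof, and the converse results, need the following properties of $D$ and $\phi$. We use the variational inequality $E_QF\le\mathrm{KL}(Q\|P)+\log E_Pe^F$.

**Lemma 4.2.** *Let $P\in\mathcal N$.*

*(a) $D(P)$ is positive and finite, and some bet $f$ attains it. Moreover $D(P)=\min_{G\in\mathcal G}\mathrm{KL}(P\|G)$. We denote a minimizer by $G(P)$.*

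*(b) For this $f$, the function $\psi_P(\theta)=\log E_Pf^\theta$ is a continuous increasing bijection of $[0,\infty)$. For each $\theta>0$ there is $P'\in\mathcal N$ with*
$$\phi_{P'}(\theta)\ge\psi_P(\theta)=\mathrm{KL}(P\|P')+\theta D(P).$$

*(c) For each $\theta>0$, some bet attains $\phi_P(\theta)$, and there is $Q\in\mathcal N$ with*
$$\phi_P(\theta)=\mathrm{KL}(Q\|P)+\theta D(Q).$$
*The function $\phi_P$ is continuous, concave and strictly increasing on $[0,\infty)$.*

*(d) For $0\le\theta\le1$, we have $\phi_P(\theta)\ge\theta D(P)/(1+(2M-1)\theta)$.*

*Proof.* Both optimizations split over the two coordinates. In each coordinate we maximize $E_PU(f)$ over a segment of factors, where $U(z)=\log z$ or $U(z)=-z^{-\theta}$. The objective is concave, and it is upper semicontinuous by Fatou's lemma. So a maximizer $f$ exists, and it is positive almost surely.

Differentiate from $f$ toward another factor $f'$. Monotone convergence justifies this, because the difference quotients are monotone and are integrable at step $1/2$. We obtain, respectively,
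$$E_P[f'/f]\le1\qquad\text{and}\qquad E_P[f^{-\theta}f'/f]\le E_Pf^{-\theta}.\tag{7}$$
Multiplying over the coordinates shows that (7) also holds for bets.

The derivative of the objective at the constant factor $1$ shows that $u<0$ at the optimum if the reward is violated, and $v>0$ if the cost is violated. In either case the optimal factor does strictly better than the constant.

(a) The preceding remarks give $0<D(P)\le\log M$. In each coordinate, let $G_0$ be the measure with density $1/f$ with respect to the marginal of $P$.

For the reward, (7) gives $\int x\,dG_0\le\mu^*$ and $\int(1-x)\,dG_0\le1-\mu^*$. Adding atoms at $1$ and $0$ produces a probability measure with mean $\mu^*$. For the cost, (7) gives total mass at most $1$ and $\int y\,dG_0\le C$. Put the missing mass at $0$.

The product $G$ of these two measures lies in $\mathcal G$ and has $dP/dG\le f$. Thus $\mathrm{KL}(P\|G)\le D(P)$. Conversely, every $G'\in\mathcal G$ satisfies
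$$D(P)\le\mathrm{KL}(P\|G')+\log E_{G'}f\le\mathrm{KL}(P\|G').$$
This proves (a). It also shows that $dP/dG=f$ holds $P$-almost surely.

(b) The function $\psi_P$ is continuous and convex, vanishes at $0$, and is at least $\theta D(P)$. This gives the first claim. Let $dP'=e^{-\psi_P(\theta)}f^\theta dP$, which is a product law. A violated reward is reweighted by a decreasing function, and a violated cost by an increasing one. So $P'\in\mathcal N$. The displayed relations follow from $E_{P'}f^{-\theta}=e^{-\psi_P(\theta)}$ and the formula for the density.

(c) Let $f$ attain $\phi=\phi_P(\theta)$, and put $dQ=e^\phi f^{-\theta}dP$. By (7), $E_Q[f'/f]\le1$ for every bet $f'$. Taking $f'=1$ shows that $\log f$ is $Q$-integrable, and Jensen's inequality gives $D(Q)=E_Q\log f$. The stated identity follows.

In a violated coordinate, the optimal factor $f_1$ satisfies $E_Q[1/f_1]\le1$ and is not almost surely $1$. Since $z+1/z>2$ for positive $z\ne1$, we get $E_Qf_1>1$. By the sign of $u$ or $v$, that coordinate is also violated under $Q$. Hence $Q\in\mathcal N$.

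The variational inequality gives $\phi_P(\theta')\le\mathrm{KL}(Q\|P)+\theta'D(Q)$ for all $\theta'\ge0$. Thus at every $\theta>0$, the function $\phi_P$ is touched from above by a line of positive slope. It is therefore concave and strictly increasing. Continuity at $0$ follows from $0\le\phi_P(\theta)\le\theta\log M$.

(d) Let $\theta>0$, and keep $f$, $Q$ and $\phi$ from (c). Construct $G$ from $Q$ and $f$ as in (a). Then, $P$-almost surely,
$$\rho:=\frac{dP}{dG}=e^{-\phi}f^{1+\theta}\le M^{1+\theta}.$$
With $s=\theta/(1+\theta)$, we have $E_G\rho^{1-s}=E_P\rho^{-s}=e^{-(1-s)\phi}$. For $0\le z\le M^{1+\theta}$,
$$s+(1-s)z-z^{1-s}\ge s(1-s)M^{-\theta}(z\log z-z+1).$$
Indeed, both sides and their derivatives vanish at $1$, and the left side has the larger second derivative. Put $z=\rho$ and integrate against $G$:
$$(1-s)\phi\ge1-e^{-(1-s)\phi}\ge s(1-s)M^{-\theta}\,\mathrm{KL}(P\|G)\ge s(1-s)M^{-\theta}D(P).$$
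Finally, $(1+\theta)M^\theta\le1+(2M-1)\theta$ on $[0,1]$ by convexity. ∎

At a maximizer in the definition of $R_\nu(c)$, all the ratios are equal. Otherwise, by (c), moving a little mass from an arm with a larger ratio to the other arms would raise the minimum. Thus
$$\theta_a>0\quad\text{and}\quad\phi_a(\theta_a)=c_aR_\nu(c)\qquad\text{for all }a\in B.\tag{8}$$

*Proof of Theorem 4.1.* Apply Lemma 3.2 with the $\theta_a$ of (8) and the bets $g_a$ that attain $\phi_a(\theta_a)$. Here $q_a=c_aR_\nu(c)$, $\sigma=m$ and $M_0=M$. For the event $\{J_T=b\}$, take $c=\mathbf 1+m\mathbf 1_b$ and argue as in Theorem 3.1(a). For $\{N_\infty\ge n\}$, take $c=\mathbf 1$ and let $t$ be the round of the $n$th non-optimal play. ∎

### B. Limits on Convergence

Competing algorithms may be randomized. For an algorithm $\pi$, define
$$\gamma_\pi(\nu)=\liminf_{T\to\infty}-\frac1T\log\Pr\nolimits_\nu\{J_T\notin A^*\},\qquad\lambda_\pi(\nu)=\liminf_{n\to\infty}-\frac1n\log\Pr\nolimits_\nu\{N_\infty\ge n\}.$$
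The first definition also makes sense when a different algorithm is used for each horizon $T$.

The quantities $\Lambda$ and $\Gamma$ depend only on $m$ and on the list of non-optimal laws. Accordingly, let $[\nu]$ be the set of instances obtained from $\nu$ by permuting the arms and replacing the optimal laws by any members of $\mathcal G$.

**Theorem 4.3.** *Suppose that $\lambda_\pi\ge\Lambda$ on every instance with arm set $A$ and a unique optimal arm. Then, for every instance $\nu$ with arm set $A$,*
$$\inf_{\nu'\in[\nu]}\lambda_\pi(\nu')\le\Lambda(\nu)\qquad\text{and}\qquad\inf_{\nu'\in[\nu]}\gamma_\pi(\nu')\le\Gamma(\nu).$$
*For CME, both are equalities.*

Thus any gain over CME, in either exponent and on any class $[\nu]$, forces a loss elsewhere.

The next theorem puts no condition on the competitor. Let $\nu$ have a unique optimal arm $a^*$, and put
$$H_D=\sum_{a\in B}\frac1{D(\nu_a)},\qquad D_{\min}=\min_{a\in B}D(\nu_a).$$
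For $b\in B$, let $P^b\in\mathcal N^A$ be $\nu$ with the law of $a^*$ replaced by $\nu_b$. Let $\mathcal V$ be the set of instances obtained from some $P^b$ by giving one arm a law in $\mathcal G$. Then $\nu\in\mathcal V$. The non-optimal laws of any member of $\mathcal V$ are those of $\nu$, with at most one replaced by a copy of another.

**Theorem 4.4.** *Every algorithm, even one that depends on $T$ and on $\mathcal V$, satisfies*
$$\inf_{\nu'\in\mathcal V}\gamma_\pi(\nu')\le\min\Big\{2\Gamma(\nu),\ \frac1{H_D}\Big\}.$$
*CME satisfies*
$$\inf_{\nu'\in\mathcal V}\gamma_{\rm CME}(\nu')\ge\max\Big\{\frac23\Gamma(\nu),\ \frac1{H_D+4M/D_{\min}}\Big\}.$$

The two bounds differ by a factor of at most $\min\{3,\,1+4M/(H_DD_{\min})\}$. The quantity $H_DD_{\min}$ is the effective number of hardest arms, and the factor tends to $1$ as it grows.

The last theorem shows that the condition $h(n)=o(n)$ in Theorem 3.1(c) is necessary.

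**Theorem 4.5.** *Let $\pi$ be asymptotically optimal on every instance. If every optimal arm of $\nu$ has a nonconstant reward, then*
$$\limsup_{t\to\infty}\frac1t\log\Pr\nolimits_\nu\{I_t\notin A^*\}=0.$$

The proofs run the algorithm on vectors $Q\in\mathcal N^A$, in which no arm is optimal. This is legitimate because an algorithm is defined on all histories. We use a standard change of measure.

**Lemma 4.6.** *Let $k_a=\mathrm{KL}(Q_a\|\nu_a)<\infty$ for all $a$, and let $p>0$. For infinitely many $T$, let $\mathcal E_T$ be an event determined by the first $T$ rounds and the output. Suppose that $\Pr_Q(\mathcal E_T)\ge p$ and that $\sum_ak_aT_a(T)\le xT$ on $\mathcal E_T$. Then $\Pr_\nu(\mathcal E_T)\ge e^{-xT-o(T)}$ along these $T$.*

*Proof.* By the strong law of large numbers, $Q$-almost surely,
$$\max_{n\le T}\Big|\sum_{i\le n}\log\frac{dQ_a}{d\nu_a}(Z_{a,i})-nk_a\Big|=o(T).$$
Fix $\eta>0$. The log-likelihood ratio of the observations is then at most $(x+\eta)T$ on a part of $\mathcal E_T$ with $Q$-probability at least $p-o(1)$. Hence $\Pr_\nu(\mathcal E_T)\ge(p-o(1))e^{-(x+\eta)T}$. ∎

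*Proof of Theorem 4.3.* **Step 1: the hypothesis forces the allocation.** Fix $Q\in\mathcal N^A$, and put $\ell=1/\sum_aD(Q_a)^{-1}$. We claim that, in $Q$-probability,
$$\frac{T_a(T)}T\to\omega_a^*:=\frac\ell{D(Q_a)}\qquad\text{for all }a\in A.\tag{9}$$
Call a probability vector $\omega$ a *cluster point* if every neighborhood $O$ of $\omega$ has $\limsup_T\Pr_Q\{(T_a(T)/T)_a\in O\}>0$. By compactness, it suffices to show that every cluster point equals $\omega^*$.

Let $\omega$ be a cluster point, and let $j$ minimize $\omega_aD(Q_a)$. Then $\omega_j<1$. By Lemma 4.2(b), there are $\lambda>0$ and positive numbers $\theta_a$, $a\ne j$, with sum $1$, such that $\psi_{Q_a}(\theta_a)=\lambda$ for all $a\neq j$.

Form an instance $\tilde\nu$ as follows. Arm $j$ gets the law $G(Q_j)$. Each arm $a\ne j$ gets the law that Lemma 4.2(b) associates with $Q_a$ and $\theta_a$. Then $j$ is the only optimal arm, and $\lambda_\pi(\tilde\nu)\ge\Lambda(\tilde\nu)\ge\lambda$.

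When the allocation is within $\eta$ of $\omega$ in each coordinate, at least $(1-\omega_j-\eta)T$ plays are non-optimal for $\tilde\nu$. Apply Lemma 4.6 to this event and let $\eta\to0$. We obtain
$$\lambda(1-\omega_j)\le\omega_jD(Q_j)+\sum_{a\ne j}\omega_a\big(\lambda-\theta_aD(Q_a)\big).$$
Equivalently, $\sum_{a\ne j}\theta_a\omega_aD(Q_a)\le\omega_jD(Q_j)$. The left side is an average, with positive weights, of numbers that are each at least the right side. So all the numbers $\omega_aD(Q_a)$ are equal, which proves (9).

**Step 2: the cost of this allocation.** Fix $\nu$, positive weights $c$ and an arm $b\in B$. Take $\theta$ as in (8). For $a\in B$, let $Q_a$ be given by Lemma 4.2(c) for $\nu_a$ and $\theta_a$. For $a\in A^*$, let $Q_a=Q_b$.

Put $S=A^*\cup\{b\}$. For $j\in S$, let $\nu^j\in[\nu]$ have law $\nu_b$ on $j$, law $G(Q_b)$ on $S\setminus\{j\}$, and the laws of $\nu$ elsewhere. The vector $\omega^*$ is constant on $S$, and $\sum_{a\in B}\theta_a=m$. Hence, for every $j\in S$,
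$$\sum_{a\in A}\omega_a^*\mathrm{KL}(Q_a\|\nu_a^j)=m\ell+\sum_{a\in B}\big(\omega_a^*\phi_a(\theta_a)-\theta_a\ell\big)=R_\nu(c)\sum_{a\in B}c_a\omega_a^*.\tag{10}$$

First take $c=\mathbf 1$ and $j=b$. By (9), the fraction of plays in $B$ tends to $\sum_{a\in B}\omega_a^*>0$ in $Q$-probability. Lemma 4.6 and (10) then give $\lambda_\pi(\nu^b)\le\Lambda(\nu)$.

Next let $b$ attain $\Gamma(\nu)$, and take $c=\mathbf 1+m\mathbf 1_b$. Now $\sum_{a\in B}c_a\omega_a^*=1$, so (10) equals $\Gamma(\nu)$. Every possible output is wrong for at least one of the $m+1$ instances $\nu^j$. So for some $j$, and for infinitely many $T$, the output is wrong for $\nu^j$ with $Q$-probability at least $1/(m+1)$. Intersect this event with the event that the allocation is close to $\omega^*$. By (9) and Lemma 4.6, $\gamma_\pi(\nu^j)\le\Gamma(\nu)$.

The statement about CME follows from Theorem 4.1. ∎

*Proof of Theorem 4.4.* **The bound for arbitrary algorithms.** Fix $b\in B$ and $Q\in\mathcal N^A$ with all $\mathrm{KL}(Q_a\|P_a^b)$ finite. On each sample path, let $j$ minimize $T_a(T)D(Q_a)$ over $a\ne J_T$, and let $\ell_T$ be the minimum.

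The output is wrong for the member of $\mathcal V$ obtained from $P^b$ by giving arm $j$ the law $G(Q_j)$. Some value of $j$ has $Q$-probability at least $1/|A|$ for infinitely many $T$. By Lemma 4.6, we conclude that $\inf_{\mathcal V}\gamma_\pi\le x$ provided that, on every path,
$$\ell_T+\sum_{a\in A}T_a(T)\,\mathrm{KL}(Q_a\|P_a^b)\le xT.\tag{11}$$

First let $b$ attain $D_{\min}$, and take $Q=P^b$. Then $T\ge\ell_T\sum_{a\ne J_T}D(Q_a)^{-1}\ge\ell_TH_D$. So (11) holds with $x=1/H_D$.

Next let $b$ attain $\Gamma=\Gamma(\nu)$. Take $\theta$ and $Q$ as in Step 2 above, with $c=\mathbf 1+\mathbf 1_b$. Thus $\phi_b(\theta_b)=2\Gamma$, and $\phi_a(\theta_a)=\Gamma$ for $a\in B\setminus\{b\}$. For every $a\in B$, the inequality $R_\nu(\mathbf 1+\mathbf 1_a)\ge\Gamma$ gives $\phi_a(1)\ge2\Gamma$. By concavity,
$$\phi_a(1/2)\ge\Gamma.\tag{12}$$
Hence $\theta_a\le1/2$ for $a\ne b$.

Set $\beta_a=\theta_b$ for $a\in\{a^*,b\}$, and $\beta_a=2\theta_a$ otherwise. Each $\beta_a$ is at most $1$ and their sum is $2$, so $\sum_{a\ne J_T}\beta_a\ge1$. Therefore $\ell_T\le\sum_a\beta_aT_a(T)D(Q_a)$. By Lemma 4.2(c), we also have $\mathrm{KL}(Q_a\|P_a^b)+\beta_aD(Q_a)\le2\Gamma$ for every $a$. So (11) holds with $x=2\Gamma$.

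**The bound for CME.** By Theorem 4.1, it suffices to bound $R_{\nu'}(\mathbf 1+\mathbf 1_i)$ from below for each $\nu'\in\mathcal V$ and each non-optimal arm $i$ of $\nu'$. Identify the non-optimal arms of $\nu'$ with distinct arms of $B$ having the same laws, apart from at most one extra copy. We can arrange that $i$ is not the extra copy.

Take $\theta$ optimal for $R_\nu(\mathbf 1+\mathbf 1_i)$. Assign $2\theta_a/3$ to each identified arm $a$, and $1/3$ to the extra copy. The total is at most $1$. Concavity, monotonicity and (12) give the lower bound $2\Gamma(\nu)/3$.

For the other lower bound, let $c=\mathbf 1+\mathbf 1_i$, $w_a=c_a/D(\nu'_a)$ and $\theta_a=w_a/\sum_kw_k$. Lemma 4.2(d) gives
$$\frac1{R_{\nu'}(c)}\le\sum_aw_a+(2M-1)\max_aw_a\le H_D+\frac2{D_{\min}}+\frac{2(2M-1)}{D_{\min}}=H_D+\frac{4M}{D_{\min}}.\qquad∎$$

*Proof of Theorem 4.5.* Throughout, $A^*$, $B$ and $N_t$ refer to $\nu$. Suppose that $\Pr_\nu\{I_t\in B\}\le e^{-ct}$ for some $c>0$ and all large $t$. Choose $\eta\in(0,1)$ with $\eta^2<c$.

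Obtain $Q$ from $\nu$ by multiplying the reward law of each optimal arm by the density $1-\eta(x-\mu^*)$. This lowers the mean by $\eta$ times the variance, so $Q\in\mathcal N^A$. The likelihood ratio of $Q$ to $\nu$ over $t$ rounds has second moment at most $(1+\eta^2)^t$ under $\nu$. By the Cauchy–Schwarz inequality, $\Pr_Q\{I_t\in B\}\le e^{(\eta^2-c)t/2}$ for large $t$. These probabilities are summable, so there is an $n$ with $\Pr_Q\{N_\infty\le n\}\ge1/2$.

Fix $b\in B$. Since $\mu^*,C\in(0,1)$, mixing each marginal of $\nu_b$ with a suitable point mass gives a law $G\in\mathcal G$ with $G\ge p\nu_b$ for some $p\in(0,1)$. Let $\nu'$ be $Q$ with $G$ on arm $b$. This is an instance whose only optimal arm is $b$.

On $\{N_t\le n\}$, arm $b$ has been played at most $n$ times. Hence $\Pr_{\nu'}\{N_t\le n\}\ge p^n/2$ for all $t$. It follows that $E_{\nu'}T_b(t)/t\le1-p^n/2+n/t$, which contradicts $\Pr_{\nu'}\{I_t=b\}\to1$. ∎

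### C. Example

Let $\mu^*=C=1/2$, and let every cost equal $1/2$. Take $k$ arms with Bernoulli rewards, one with mean $1/2$ and the others with mean $1/2-d$. Then $H(\epsilon)=k/\epsilon^2$ and $H=(k-1)/d^2$. Writing $\mathrm{kl}$ for the Bernoulli divergence, the exponents are as follows.

| Result | Exponent |
|---|---|
| CAPT [1], where (1) excludes the non-optimal arms only if $\epsilon<d$ | $\epsilon^2/(16k)$ |
| Theorem 3 of [4], applied to the rewards | $d^2/(9(k-1))$ |
| CME, Theorem 3.1(a) | $2d^2/(k+2)$ |
| Limit for every algorithm over $\mathcal V$, Theorem 4.4 | $\mathrm{kl}(\tfrac12-d,\tfrac12)/(k-1)$ |

As $d\to0$, the last entry is $(2+o(1))d^2/(k-1)$. The same example shows that the constants in Theorem 3.1(a) are sharp.

**Corollary 4.7.** *Let $\mu^*=C=1/2$, and let $\alpha,\beta\ge0$ be constants, not both zero. Suppose that for every number of arms some algorithm, possibly depending on the horizon, has $\gamma_\pi\ge2/(\alpha H+\beta d_{\min}^{-2})$ on all instances with a unique optimal arm. Then $\alpha\ge1$ and $\alpha+\beta\ge4$. Consequently $\alpha H+\beta d_{\min}^{-2}\ge H+3d_{\min}^{-2}$ on every such instance.*

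*Proof.* In the example, every member of $\mathcal V$ has $H=(k-1)/d^2$ and $d_{\min}=d$. Letting $d\to0$ in the last row of the table gives $\alpha(k-1)+\beta\ge k-1$ for all $k$. Hence $\alpha\ge1$.

For $k=2$, let $Q$ give both arms cost $1/2$ and Bernoulli rewards with mean $(1-d)/2$. The divergence of this law from each of the two laws of the example is $(1/2+o(1))d^2$. For one of the two labelings of the example, the output is wrong with $Q$-probability at least $1/2$ for infinitely many $T$. Lemma 4.6 gives $2d^2/(\alpha+\beta)\le(1/2+o(1))d^2$, so $\alpha+\beta\ge4$.

The last claim follows from $\alpha H+\beta d_{\min}^{-2}=\alpha(H-d_{\min}^{-2})+(\alpha+\beta)d_{\min}^{-2}$. ∎

## V. Concluding Remark

When the optimal value is known, a single deterministic index identifies an optimal feasible arm with sharp constants in the exponent. The same index attains an unimprovable pair of distribution-dependent exponents, and its plays converge at any prescribed subexponential rate.

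Two limits of the converse results should be kept in mind. They concern the worst case over the laws and positions of the optimal arms. Also, the exact optimality of $\Gamma$ is proved among algorithms that attain $\Lambda$; for algorithms judged only by their output, Theorem 4.4 leaves a factor of at most $\min\{3,\,1+4M/(H_DD_{\min})\}$. We have not closed this factor when few arms are hard, and we do not treat an estimated $\mu^*$.
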